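# A Short Proof of Minsker's Theorem on Estimating the Maximum of a Regression Function by Selective Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minsker (2013) showed that the maximum of a self-similar Hölder regression function, and the set where it is attained, can be estimated to a prescribed accuracy by selective sampling without knowledge of the smoothness or margin exponents. We give a short, self-contained proof under the same assumptions. Adaptation needs only one histogram and the triangle inequality, and the only probabilistic tool is a Chernoff bound. We keep the elimination rule of the original method and change its tuning. The guarantees are the same, with a smaller power of the logarithm in the sample size.

**Keywords:** Regression, level sets, selective sampling, self-similarity, successive elimination.

## 1. Introduction

Let $(X,Y)\in[0,1]^d\times\mathbb R$ have distribution $P$, and let $\eta(x)=\mathbb E(Y|X=x)$. A learner chooses sequentially where to observe $Y$. The aim is to estimate $M=\max\eta$ and $L_M=\{x:\eta(x)=M\}$ to accuracy $\varepsilon$, with confidence $1-\alpha$. The main theorem of Minsker (2013, Theorem 14) states that
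$$
C\,\varepsilon^{-\frac{2\beta+d-\beta\gamma}{\beta}}\log^{p_0}\frac1{\varepsilon\alpha},
\qquad
p_0=\Big(\frac{2+d}{2\nu}\Big)^2\Big(1+\frac{\beta\gamma}{2\beta+d-\beta\gamma}\Big),
\tag{1}
$$
observations suffice. The learner knows neither the Hölder exponent $\beta\in[\nu,1]$ nor the margin exponent $\gamma$.

For known $\beta$ the method is standard: refine a dyadic partition and discard the cubes that are visibly suboptimal. This idea goes back to Even-Dar et al. (2006) and Kleinberg et al. (2008). The cube-by-cube sampling used below appears in Locatelli et al. (2017) and Locatelli and Carpentier (2018).

The difficulty is that $\beta$ is unknown. The original proof selects a resolution by Lepski's method and relies on a two-sided bound for that resolution from Minsker (2012). It then carries this bound through a recursion of sample sizes, using two forms of Bernstein's inequality. The later optimization results known to us do not cover the theorem. The methods of Grill et al. (2015) and Bartlett et al. (2019) adapt to smoothness, but they return a single point and do not certify its accuracy. The certified methods of de Montbrun and Gerchinovitz (2023) and Zhao (2026) assume that the regularity is known.

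The use of self-similarity to learn smoothness is well established; see Giné and Nickl (2010) and, for bandits, Gur et al. (2022) and Cai and Pu (2022). The closest works to ours are Bull (2012) and Armstrong (2021), who construct confidence bounds for the exponent. In particular, the idea of taking the smallest exponent compatible with self-similarity is found in Bull (2012). The constructions of Bull, Armstrong and Gur et al. control the bias by comparing estimators at different resolutions.

Our simplification is that no such comparison is needed here. The budget (1) is always at least of order $\varepsilon^{-2}$, which pays for one histogram tuned to the *worst* smoothness $\nu$. The error of this histogram, bias included, is at most a known power of $\varepsilon$. That already determines $\beta$ accurately enough (Lemma 3). Lepski's method and its analysis disappear, as does the recursion of sample sizes.

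Minsker states his theorem for a particular algorithm. We prove all of its guarantees, under the same assumptions and sampling rules, for a retuned version of that algorithm. Some change is unavoidable, since the original tuning does not attain the logarithmic exponent in (1); see Appendix A.

Section 2 gives the assumptions and outlines the method. Section 3 contains the statement and the proof.

## 2. Notation, assumptions and overview of results

Let $\Pi$ be the law of $X$, let $\xi=Y-\eta(X)$, and put
$$
L(t)=\{x\in[0,1]^d:\ \eta(x)\ge M-t\}.
$$
Write $\|f\|_{\infty,A}=\sup_A|f|$, omitting $A$ when it is the unit cube. For $m\ge0$, let $\mathcal H_m$ be the partition of $[0,1]^d$ into $2^{dm}$ dyadic cubes of side $2^{-m}$, half-open except at the upper boundary. Let $\bar\eta_m$ be the function equal on each cube of $\mathcal H_m$ to the $\Pi$-average of $\eta$ there. Define
$$
\operatorname{osc}_m(f)=\max_{R\in\mathcal H_m}\ \sup_{x,y\in R}|f(x)-f(y)|.
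$$

Each design point is drawn from a distribution that may depend on the past, and its response is then drawn from $P_{Y|X}$. We only use the distributions $\Pi(\cdot|R)$ with $R$ a dyadic cube. The following are the assumptions of Minsker's theorem.

**Assumption 1** *Either $|Y|\le T$ almost surely, or $\xi$ is independent of $X$ and $\|\xi\|_{\psi_1}:=\inf\{c>0:\mathbb Ee^{|\xi|/c}\le2\}$ is finite.*

**Assumption 2** *$\Pi$ has a density on $[0,1]^d$ that is bounded away from zero and infinity.*

**Assumption 3** *For some $K,\gamma>0$ and all $t>0$, $\operatorname{Vol}L(t)\le Kt^\gamma$.*

**Assumption 4** *Either $\eta=\bar\eta_m$ for some $m$, or there is $B_2>0$ such that $\|\eta-\bar\eta_m\|_\infty\ge B_22^{-\beta m}$ for all $m\ge1$.*

**Definition 1** *For $0<\beta\le1$, we write $P\in\mathcal P(\beta,\gamma)$ if Assumptions 1–4 hold and $|\eta(x)-\eta(y)|\le B_1\|x-y\|_\infty^\beta$ for all $x,y\in[0,1]^d$.*

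We record three consequences. First, let $\sigma>0$ be at least $3T$ or $\|\xi\|_{\psi_1}$, according to the case in Assumption 1. Then
$$
\mathbb E(\xi|X)=0,\qquad \mathbb E\big(e^{|\xi|/\sigma}\,\big|\,X\big)\le2. \tag{2}
$$

Second, the first alternative in Assumption 4 cannot occur. It would force the continuous function $\eta$ to be constant, contrary to Assumption 3. Since $\|\eta-\bar\eta_m\|_\infty\le\operatorname{osc}_m(\eta)$, we obtain
$$
B_22^{-\beta m}\le\operatorname{osc}_m(\eta)\le B_12^{-\beta m},\qquad m\ge1. \tag{3}
$$

Third, for $r\le1$, the points of the unit cube within sup-distance $r$ of a maximizer have volume at least $r^d$ and lie in $L(B_1r^\beta)$. Thus $r^d\le KB_1^\gamma r^{\beta\gamma}$, and letting $r\to0$ gives
$$
\gamma\le d/\beta. \tag{4}
$$

The learner is given $\varepsilon\in(0,1/2]$, $\alpha\in(0,1)$, a lower bound $\nu\in(0,\beta]$, the noise bound $\sigma$, and a number $B$ with
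$$
\max(B_1,1/B_2)\le B\le1/\varepsilon. \tag{5}
$$
By (3), $B\ge1$. Minsker assumes that $B_1\le\log^{1/2}(1/\varepsilon)$ and $B_2\ge\log^{-1/2}(1/\varepsilon)$. This is the case $B=\log^{1/2}(1/\varepsilon)$, and it forces $\varepsilon\le1/e$. Throughout, we write
$$
q=1+\frac d{2\nu},\qquad \Lambda=\log\frac1{\varepsilon\alpha}.
$$

### 2.1. Overview of the method

We first estimate $\eta$ uniformly to accuracy $u=\varepsilon^{1/q}$, using only that it is $\nu$-Hölder. This takes about $u^{-2-d/\nu}=\varepsilon^{-2}$ observations. We then let $b$ be the smallest exponent for which the lower bound in (3) is consistent with this estimate, and run elimination as if the smoothness were $b$.

The lower bound in (3) gives $b\le\beta$, so the output is correct. The upper bound in (3) shows that $\varepsilon^{-1/b}$ is not much larger than $\varepsilon^{-1/\beta}$, so few observations are wasted.

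## 3. Upper bounds

### 3.1. Preliminary results

Let $A$ be a union of cubes of $\mathcal H_k$, and let $\delta>0$. In each cube $R\in\mathcal H_k$ contained in $A$, draw
$$
N(k,\delta)=\Big\lceil16\,(1+\sigma/\delta)^2\,\log\big(2^{(d+1)k+3}/\alpha\big)\Big\rceil
$$
new observations with $X_i\sim\Pi(\cdot|R)$. Let $\operatorname{Hist}(A,k,\delta)$ be the function on $A$ equal on each such cube to the mean of its responses.

**Proposition 2** *Conditionally on all earlier observations, with probability at least $1-\alpha2^{-k-2}$,*
$$
\|\operatorname{Hist}(A,k,\delta)-\eta\|_{\infty,A}\le\delta/2+B2^{-\beta k}. \tag{6}
$$

**Proof** Fix a cube $R$, and put $N=N(k,\delta)$ and $s=\sigma+\delta$. For $|\lambda|\le1/s$, expanding the exponential and using (2) gives
$$
\mathbb Ee^{\lambda\xi_i}\le1+\lambda^2s^2\big(\mathbb Ee^{|\xi_i|/s}-1\big)\le e^{\lambda^2s^2}.
$$
Markov's inequality with $\lambda=\pm\delta/(4s^2)$ yields
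$$
\Pr\Big(\Big|\frac1N\sum_{i=1}^N\xi_i\Big|>\frac\delta2\Big)\le2e^{-N\delta^2/(16s^2)}\le\alpha2^{-(d+1)k-2}.
$$
Moreover, $|\eta(X_i)-\eta(x)|\le B2^{-\beta k}$ for every $x\in R$. A union bound over at most $2^{dk}$ cubes completes the proof. ■

### 3.2. Selection of the exponent

Let $u=\varepsilon^{1/q}$, let $\ell$ be the least integer with $2B2^{-\nu\ell}\le u$, and set
$$
g=\operatorname{Hist}([0,1]^d,\ell,u). \tag{7}
$$
Let $b$ be the smallest number in $[\nu,1]$ such that
$$
2^{-bm}\le B\big(\operatorname{osc}_m(g)+2u\big)\qquad\text{for }m=1,\dots,\ell. \tag{8}
$$
If there is no such number, put $b=1$.

**Lemma 3** *If $\|g-\eta\|_\infty\le u$, then $b\le\beta$ and*
$$
\varepsilon^{-1/b}\le\big(B(B_1+8)\big)^{q/\nu}\,\varepsilon^{-1/\beta}.
$$

**Proof** By the triangle inequality, $|\operatorname{osc}_m(g)-\operatorname{osc}_m(\eta)|\le2u$. The lower bound in (3) therefore shows that $\beta$ satisfies (8). Hence $b\le\beta$, and $b$ satisfies (8).

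Let $m$ be the least integer with $2^{-\beta m}\le u$. Then $1\le m\le\ell$ and $u\le2\cdot2^{-\beta m}$. By (8) and the upper bound in (3),
$$
2^{-bm}\le B\big(B_12^{-\beta m}+4u\big)\le B(B_1+8)\,2^{-\beta m}.
$$
Since $u^{-1/\beta}\le2^m$ and $b\ge\nu$, it follows that
$$
u^{1/\beta-1/b}\le2^{m(\beta-b)/b}\le\big(B(B_1+8)\big)^{1/\nu}.
$$
Raising this to the power $q$ gives the claim. ■

### 3.3. Estimation procedure and its analysis

> **Algorithm 1**
>
> **Input:** $\varepsilon,\alpha,\nu,\sigma,B$.
>
> 1. Compute $g$ by (7) and $b$ by (8).
> 2. Put $\delta_k=2B2^{-bk}$, $\ J=\min\{k\ge0:\delta_k\le\varepsilon\}$ and $A_0=[0,1]^d$.
> 3. For $k=0,\dots,J$, compute
> $$\hat\eta_k=\operatorname{Hist}(A_k,k,\delta_k),\qquad \hat M_k=\max_{A_k}\hat\eta_k,\qquad A_{k+1}=\{x\in A_k:\hat\eta_k(x)\ge\hat M_k-2\delta_k\}.$$
>
> **Output:** $\hat L_M=A_{J+1}$ and $\hat M=\hat M_J$.

The algorithm uses neither $\beta$ nor $\gamma$.

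**Theorem 4** *Let $P\in\mathcal P(\beta,\gamma)$ with $0<\nu\le\beta\le1$, and let $B$ satisfy (5). With probability at least $1-\alpha$,*
$$
L_M\subseteq\hat L_M\subseteq\{x:\eta(x)\ge M-4\varepsilon\},\qquad|\hat M-M|\le\varepsilon, \tag{9}
$$
*and the number of observations requested satisfies*
$$
n\le C\,(1+\sigma^2)\,B^{2(q^2-1)}\,\varepsilon^{-\frac{2\beta+d-\beta\gamma}\beta}\,\log\frac1{\varepsilon\alpha}, \tag{10}
$$
*where $C=C(d,\nu,K,B_1)$. In particular, for $B=\log^{1/2}(1/\varepsilon)$, the bound (1) holds with $p_0$ replaced by $q^2=\big(\frac{2\nu+d}{2\nu}\big)^2<p_0$.*

**Remark 5** If constant bounds on $B_1$ and $1/B_2$ are known, (10) contains a single logarithm. If no noise bound is known, one can use $\sigma=\log\log(1/\varepsilon)$ for all sufficiently small $\varepsilon$. The bound (1) then still holds, because $q^2<p_0$.

**Proof** By Proposition 2, all the histograms computed satisfy (6), except on an event of probability at most
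$$
\alpha2^{-\ell-2}+\sum_{k\ge0}\alpha2^{-k-2}<\alpha.
$$
Outside this event the argument is deterministic. The choice of $\ell$ gives $\|g-\eta\|_\infty\le u$, so Lemma 3 applies. As $b\le\beta$, (6) gives
$$
\|\hat\eta_k-\eta\|_{\infty,A_k}\le\delta_k,\qquad0\le k\le J.
$$

*Accuracy.* Suppose that $L_M\subseteq A_k$, as is true for $k=0$. Then $|\hat M_k-M|\le\delta_k$. Every $x\in L_M$ satisfies $\hat\eta_k(x)\ge M-\delta_k\ge\hat M_k-2\delta_k$. Every $x\in A_{k+1}$ satisfies $\eta(x)\ge\hat M_k-3\delta_k\ge M-4\delta_k$. By induction,
$$
|\hat M_k-M|\le\delta_k,\qquad L_M\subseteq A_{k+1}\subseteq L(4\delta_k),\qquad0\le k\le J. \tag{11}
$$
Taking $k=J$ proves (9).

*Number of observations.* Below, $\lesssim$ hides factors depending only on $d,\nu,K,B_1$. Both $\ell$ and $J$ are at most $1+\nu^{-1}\log_2(2B/\varepsilon)\lesssim\log(1/\varepsilon)$. Hence, in every histogram,
$$
N(k,\delta)\lesssim(1+\sigma^2)(1+\delta^{-2})\Lambda. \tag{12}
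$$
Since $\delta_0\ge2$ and $2^\nu\le\delta_{k-1}/\delta_k\le2$, we have $\delta_k>\varepsilon/2$ for $k\le J$, and
$$
\sum_{k=0}^J(1+\delta_k^{-2})\lesssim\varepsilon^{-2}. \tag{13}
$$

Next, $A_k\subseteq L(8\delta_k)$. For $k\ge1$ this follows from (11), and for $k=0$ from $M-\eta\le B_1\le\delta_0$. By Assumption 3, the number of cubes sampled at step $k$ is
$$
2^{dk}\operatorname{Vol}(A_k)\le(2B/\delta_k)^{d/b}\,K(8\delta_k)^\gamma
\lesssim B^{d/\nu}\varepsilon^{\gamma-d/b}
\lesssim B^{(q+1)d/\nu}\varepsilon^{\gamma-d/\beta}. \tag{14}
$$
The second inequality uses $\delta_k>\varepsilon/2$ and $\gamma\le d/\beta\le d/b\le d/\nu$. The third is Lemma 3. Because $(q+1)d/\nu=2(q^2-1)$, (12)–(14) bound the cost of the loop by the right side of (10).

Finally, $g$ uses $2^{d\ell}\lesssim(B/u)^{d/\nu}$ cubes. By (12), its cost is
$$
\lesssim(1+\sigma^2)B^{d/\nu}u^{-2-d/\nu}\Lambda=(1+\sigma^2)B^{d/\nu}\varepsilon^{-2}\Lambda.
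$$
By (4), this is also bounded by the right side of (10). ■

## 4. Concluding remarks

The proof uses Assumption 2 only to ensure that every dyadic cube has positive mass. The constants do not involve the density bounds. The learner need not know $\Pi$ either, since $\Pi(\cdot|R)$ can be sampled by discarding unlabeled points outside $R$. The noise may depend on $X$ in any way that preserves (2).

The Hausdorff bound in Remark 15 of Minsker (2013) follows as well. If $M-\eta(x)\ge B_3\inf_{y\in L_M}\|x-y\|_\infty^\beta$, then (9) places $\hat L_M$ within Euclidean Hausdorff distance $\sqrt d\,(4\varepsilon/B_3)^{1/\beta}$ of $L_M$. The minimax lower bound of that paper is a separate result, which we have neither used nor revisited.

## Appendix A. Why the original tuning has to change

This appendix is not used in the proof of Theorem 4. In the notation of Minsker (2013), the original algorithm stops at the first step $J$ with
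$$
\tilde D\,\Lambda^{\omega\hat m_J/\hat m_0}\sqrt{2^{d\hat m_J}/n_J}\le\varepsilon,\qquad\omega=2+\frac d{2\nu},
$$
where $\tilde D>0$ is a constant and $\hat m_J\ge\hat m_0$. At that step it requests at least $\lfloor n_J\Pi(\hat A_J)\rfloor$ observations.

Take $X$ uniform on $[0,1]$ and $Y=X$. The assumptions hold with $d=\nu=\beta=\gamma=1$, $B_1=K=1$ and $B_2=1/2$. The set $\hat A_J$ is either the whole interval or contains a cell on which the previous estimator is maximal. Hence $\Pi(\hat A_J)\ge2^{-\hat m_J}$. For $\Lambda\ge1$, every run that terminates therefore has
$$
n_J\Pi(\hat A_J)\ge\tilde D^2\varepsilon^{-2}\Lambda^{2\omega}=\tilde D^2\varepsilon^{-2}\Lambda^5.
$$
For these parameters, (1) equals $C\varepsilon^{-2}\Lambda^{27/8}$, which is of smaller order as $\varepsilon\to0$. The discrepancy concerns only the logarithmic factor, and Theorem 4 shows that the stated bound (1) holds once the procedure is retuned.
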